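# How Many Transformer Layers Fit in One Division?

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill and Sabharwal (2023a) expressed log-precision transformers in first-order logic with majority, FO(M), and inferred that the output of any transformer is one bit of a single integer division. However, division is only known to be complete for FO(M) when calls to it may be nested. We ask how much one division can do by itself. We prove that, up to first-order processing before and after, one division is *exactly* as expressive as two adjacent majority quantifiers. Likewise, one multiplication matches one quantifier, and one iterated multiplication matches three. As a result, every two-layer transformer reduces to one division, while some three-layer causal transformer does not unless the counting hierarchy collapses. Our proof also lowers the uniform majority depth of division from three to two, and shows unconditionally that division has no many-one $\mathsf{AC}^0$ reduction to multiplication.

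| One operation | equals the quantifier pattern | simulates all transformers with | but not all with |
|---|---|---|---|
| $a\cdot b$ | $\{\exists,\forall\}^*\ \mathsf M\ \{\exists,\forall\}^*$ | 1 layer | 2 layers |
| $\lfloor a/b\rfloor$ | $\{\exists,\forall\}^*\ \mathsf M\,\mathsf M\ \{\exists,\forall\}^*$ | 2 layers | 3 layers |
| $a_1a_2\cdots a_J$ | $\{\exists,\forall\}^*\ \mathsf M\,\mathsf M\,\mathsf M\ \{\exists,\forall\}^*$ | 3 layers | 4 layers |

*Figure 1: The power of one arithmetic operation whose operands are written, and whose result is read, in first-order logic. Boolean connectives are allowed wherever $\exists,\forall$ are. Only the last column is conditional: it assumes that the counting hierarchy does not collapse.*

## 1 Introduction

A good way to understand a model of computation is to find a familiar problem that is as hard as anything the model does. For transformers, Merrill and Sabharwal (2023a) propose long division. They prove that every log-precision transformer $\mathcal T$ is expressible in FO(M). Their Corollary 2.1 then states that $\mathcal T(x)$ is a bit of $\lfloor a/b\rfloor$, for integers $a,b$ that are first-order definable from the input $x$.

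The corollary is derived from the completeness of division for FO(M). However, that completeness result uses first-order *Turing* reductions (Hesse et al., 2002), in which the operands of one division may depend on the results of others. It does not show that one division is enough. This gap does not affect their main theorem, but it raises a question that seems not to have been studied: *how much of FO(M), and how much of a transformer, fits in a single division?*

The answer is a natural fragment of the logic.

**Theorem 1** (Informal version of Theorems 2 and 3). *One division is equivalent to two adjacent majority quantifiers. It can simulate two transformer layers, but not three unless the counting hierarchy collapses.*

**Arithmetic and majority depth.** Multiplication, division and iterated multiplication are all equivalent under constant-depth Turing reductions (Chandra et al., 1984; Beame et al., 1986; Hesse et al., 2002). A finer measure is *majority depth*, the largest number of majority gates on a path in a constant-depth, polynomial-size circuit. Maciel and Thérien (1999) compute division in majority depth two and iterated multiplication in majority depth three, nonuniformly. The best log-time uniform bound we know for either is three (Allender et al., 2014).

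We obtain two for division uniformly. The closest recent work on this side is by Meiburg (2026), who removes levels of counting from a related task, placing the sign problem for straight-line programs in $\mathsf{BPP}^{\mathsf{PP}}\cap\mathsf P^{\mathsf{NP}^{\mathsf{PP}}}$. Our main point, though, is the converse direction. The classical hardness reductions extract one level of counting from an arithmetic operation. We show that division and iterated multiplication give back *every* level used to compute them.

**Transformers.** Several kinds of padded transformers are known to capture uniform $\mathsf{TC}^0$ (Merrill and Sabharwal, 2025; Svete et al., 2026). We need to match layers with quantifiers one for one, so we give direct simulations. They show that the single-division claim would collapse the counting hierarchy. So would the closing conjecture of Merrill and Sabharwal (2023a) that quantifier depth two suffices for all transformers.

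**Contributions.** We prove the following:

1. One division and one iterated multiplication capture exactly two and three adjacent majority quantifiers (Theorem 2). The analogous statement for multiplication is classical in substance.
2. The three operations simulate one, two and three transformer layers, and no more unless the counting hierarchy collapses (Theorem 3).
3. A bit of a quotient cannot be reduced in $\mathsf{AC}^0$ to a bit of a product (Theorem 4).

## 2 Preliminaries: Transformers and Fragments of FO(M)

The input is a string $x$ of length $n$. We write $[\phi]$ for the 0/1 value of a statement $\phi$, and take logarithms in base two. We ignore finitely many short inputs, which can be hard-coded.

### 2.1 Transformers

We use the model of Merrill and Sabharwal (2023a, Section 2.1 and Appendix C). A transformer has fixed weights, softmax attention, pre-norm and residual connections, and computes with $O(\log n)$-bit floats. Its positional embedding is computable in $O(\log n)$ time and may depend on $n$. As they allow, attention may be unmasked or causal. The output is the sign of an affine function of the last normalized state. Sums over positions are computed exactly and then truncated or rounded to nearest (Merrill and Sabharwal, 2023b; Chiang, 2025).

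### 2.2 First-Order Definability

FO is first-order logic over strings with $\le$ and $\mathsf{bit}$, and *definable* always means FO-definable. An integer is *small* if its absolute value is $n^{O(1)}$, so that a tuple of variables can represent it. An integer with $n^{O(1)}$ bits is *long*, and it is definable if its sign and bits are. Definable objects may depend on $x$ and on small parameters. The following are definable.

- **(F1)** Arithmetic on small integers, including primality and $a^b\bmod m$ for any modulus $m$ (Hesse et al., 2002; see also Jeřábek, 2022). Modular inverses and discrete logarithms can therefore be guessed and checked.
- **(F2)** Comparisons of long integers, and signed sums of $O(\log n)$ of them (see Jeřábek, 2022, Theorem 2.3). This includes $\sum_i 2^is_i$ for polynomially many small $s_i$, by splitting each $s_i$ into bits.
- **(F3)** Functions of $O(\log n)$-bit arguments that are computable in linear time (Barrington et al., 1990) or in uniform $\mathsf{TC}^0$. The latter holds because FO can count up to any power of $\log n$. This covers every transformer operation on a constant number of floats (Chiang, 2025).

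### 2.3 Majority Blocks and Single Operations

The formula $\mathsf Mv.\,\phi$ holds if $\phi$ holds for at least half the values of $v$. We let $v$ be a tuple of variables, which does not change FO(M) (Barrington et al., 1990).

**Definition 1.** A *$k$-block* is a formula $\mathsf Mv_1\cdots\mathsf Mv_k.\,\psi$ with $\psi$ in FO. The class $\mathcal M_k$ consists of the languages defined by sentences built from $k$-blocks and FO formulas using Boolean connectives, $\exists$ and $\forall$.

**Definition 2.** A language *reduces to one division* if there are definable long integers $a\ge0$, $b\ge1$ such that the language is defined by an FO sentence with an extra predicate for the bits of $\lfloor a/b\rfloor$. It reduces to *one bit* of a division if this sentence just reads the bit at a definable position.

Reductions to one multiplication $ab$, and to one iterated multiplication $\prod_{j\le J}a_j$ with $J$ small, are defined in the same way. The claim of Merrill and Sabharwal is the one-bit version.

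The counting hierarchy is $\mathsf{CH}=\bigcup_k\mathsf C_k\mathsf P$, where $\mathsf C_0\mathsf P=\mathsf P$ and $\mathsf C_{k+1}\mathsf P=\mathsf{PP}^{\mathsf C_k\mathsf P}$.

## 3 Main Result: One Division Is Two Majority Quantifiers

Let $\mathrm{op}_1,\mathrm{op}_2,\mathrm{op}_3$ denote multiplication, division and iterated multiplication.

**Theorem 2.** *For $k\in\{1,2,3\}$, a language reduces to one $\mathrm{op}_k$ if and only if it is in $\mathcal M_k$. Moreover, a language defined by a single 2-block reduces to one bit of a division.*

The standard translation of sentences into circuits (Barrington et al., 1990) gives the following.

**Corollary 2.1.** *Division has log-time uniform, constant-depth, polynomial-size circuits of majority depth two.*

Theorem 2 also determines how many transformer layers each operation can replace.

**Theorem 3.** *Let $k\in\{1,2,3\}$.*

1. *Every $k$-layer transformer reduces to one $\mathrm{op}_k$. Every one-layer transformer also reduces to one bit of a division.*
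2. *There is a causal $(k+1)$-layer transformer that does not reduce to one $\mathrm{op}_k$, unless $\mathsf{CH}=\mathsf{PH}^{\mathsf C_k\mathsf P}$.*
3. *All transformers reduce to one $\mathrm{op}_k$ if and only if $\mathrm{FO(M)}=\mathcal M_k$.*

By part 3, removing the assumption from part 2 would require separating $\mathcal M_k$ from uniform $\mathsf{TC}^0$.

**Corollary 3.1.** *If every transformer reduces to one bit of a division, or if every transformer has an FO(M) sentence of quantifier depth two, then $\mathsf{CH}=\mathsf{PH}^{\mathsf{PP}^{\mathsf{PP}}}$.*

The second case uses the fact that depth-two sentences lie in $\mathcal M_2$ (Lemma 1). Finally, for single bits we can separate the first two operations with no assumption.

**Theorem 4.** *There is no many-one $\mathsf{AC}^0$ reduction, even a nonuniform one, from computing a given bit of $\lfloor a/b\rfloor$ to computing a given bit of a product of two integers.*

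Reductions in the opposite direction are classical (Wegener, 1993).

## 4 Preliminaries for Proving Theorem 2

It is easier to work with nested sums than with nested votes.

**Definition 3** (Counts). A *level-0 count* is a definable function with small integer values. A *level-$k$ count* is a function
$$D(u)=\sum_{v<V}f\big(u,v,C(u,v)\big),$$
where $f$ is definable with small integer values, $V$ is small, definable and depends only on $n$, and $C$ is a level-$(k-1)$ count.

A count of lower level is also a level-$k$ count. By induction on $k$, level-$k$ counts are closed under linear combinations with small definable coefficients. In particular, a constant number of them can be packed as the digits of one, so $f$ may take several counts as arguments. They are also closed under polynomially long sums, and under products of two, by summing over pairs.

**Lemma 1** (Proof in Appendix A.1). *Let $k\ge1$.*

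1. *The predicates $D\ge0$, for $D$ a level-$k$ count, are exactly those expressed by $k$-blocks. Hence $\mathcal M_k$ is the class of languages definable from level-$k$ counts.*
2. *Every level-$k$ count can be written as $D(u)=\theta-\#\{1\le z\le V: C(u,z)\ne0\}$, where $C$ has level $k-1$, and $0\le\theta\le V$ are small, definable and depend only on $n$.*
3. *An FO(M) sentence of quantifier depth $k$ defines a language in $\mathcal M_k$, and is equivalent to a single $(k+1)$-block.*

## 5 Proof of Theorem 2

We begin with multiplication, where the argument is standard (cf. Chandra et al., 1984). The column sums $s_i=\sum_j a_jb_{i-j}$ of the bits are level-1 counts, and $ab=\sum_i2^is_i$ is definable from them by (F2). Conversely, write a level-1 count as in Lemma 1(2), and take $2^L>V$. The product of
$$\sum_{u,z}[C(u,z)\neq0]\,2^{L(Vu+z)}\qquad\text{and}\qquad\sum_{z=1}^V2^{L(V-z)}$$
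has $\theta-D(u)$ as its base-$2^L$ digit at position $Vu+V$.

The other two operations take more work in both directions.

### 5.1 Simulating Arithmetic with Counts

The costly step in uniform division is converting residues to binary. We do it with one sum, by approximating $2^{-s}$ with explicit fractions whose denominators are small. Two classical ideas go into this: integer polynomials can approximate $1/2$ inside $(0,1)$ (see Ferguson, 1980), and their integrals are sums of fractions with small denominators (as used by Nair, 1982).

**Lemma 2.** *For integers $s\ge0$ and $N\ge1$, let*
$$\sigma_s=(2N+1)\binom{2N}{N}\sum_{j=0}^{N}\sum_{l=0}^{s}\sum_{m=s}^{2Nl}\frac{(-1)^{j+l+m}\,2^{m-s}}{N+j+m+1}\binom Nj\binom sl\binom{2Nl}{m}.$$
*Then $|\sigma_s-2^{-s}|\le2^{-N}$.*

*Proof.* Define
$$w(t)=(2N+1)\binom{2N}Nt^N(1-t)^N,\qquad g(t)=\left(\frac{1-(1-2t)^{2N}}2\right)^{s}.$$
The polynomial $g$ is divisible by $t^s$, so its binomial expansion can be restricted to powers $t^m$ with $m\ge s$. Integrating term by term gives $\sigma_s=\int_0^1wg\,dt$. The beta integral gives $\int_0^1w\,dt=1$.

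Put $y=(1-2t)^2\in[0,1]$, so that $4t(1-t)=1-y$. Then
$$0\le w\le(2N+1)(1-y)^N,\qquad 0\le2^{-s}-g\le s2^{-s}y^N\le y^N/2.$$
Since $y(1-y)\le1/4$, we get $0\le2^{-s}-\sigma_s\le(N+\tfrac12)4^{-N}\le2^{-N}$. ∎

We reduce the numerators with the usual discrete logarithm method (Beame et al., 1986).

**Lemma 3.** *Let $r_1,\dots,r_J$ be polynomially many small positive integers, where $r_j$ is a definable function of $j$ and a level-$(k-1)$ count $C(j)$. Suppose $\prod_jr_j^{\pm1}$, with definable signs, is an integer. Then its residue modulo a small prime power $\pi$ is a definable function of three level-$k$ counts.*

*Proof.* Let $\pi$ be a power of the prime $r$. Let $g$ be the least number such that every unit modulo $\pi$ has the form $\pm g^\beta$. It exists, since a primitive root works for odd $r$ and $5$ works for $r=2$. Write $r_j=r^{\nu_j}r_j'$ with $r'_j\equiv(-1)^{\alpha_j}g^{\beta_j}\pmod\pi$, choosing $(\alpha_j,\beta_j)$ least. By (F1), the signed sums $\nu,\alpha,\beta$ of these exponents are level-$k$ counts. The residue is $r^\nu(-1)^\alpha g^\beta\bmod\pi$. ∎

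**Lemma 4** (Conversion). *Let $k\ge1$, and let $X=\sum_{i<I}X_i$ be a sum of integers with $0\le X<2^{S-2}$, where $I,S$ are small and definable. Suppose that $X_i\bmod\pi$, for small prime powers $\pi$, is a definable function of $i,\pi$ and a constant number of level-$k$ counts with parameters $i,\pi$. Then the bits of $X$ are definable from a level-$(k+1)$ count.*

*Proof.* Take $N=S+5$. For $0\le s\le S$, write the sum in Lemma 2 as $\sigma_s=\sum_vc_v/m_v$. It has polynomially many terms, and each $m_v$ is small. Each $c_v$ is an integer that is, up to sign, a ratio of products of definable small integers. So $c_v\bmod\pi$ is a definable function of level-1 counts by Lemma 3.

Let $\pi\,\|\,m$ range over the maximal prime powers dividing $m$. By the Chinese remainder theorem,
$$X\sigma_s\equiv\sum_{i,v}\ \sum_{\pi\,\|\,m_v}\frac{X_i\,c_v\,(m_v/\pi)^{-1}\bmod\pi}{\pi}\pmod 1 .$$
Round each term down to a multiple of $1/Q$, where $Q$ is small, definable and at least twenty times the number of terms. Then $Q$ times the rounded sum is a level-$(k+1)$ count. Reduce the rounded sum modulo 1 to obtain $\eta_s\in[-\frac12,\frac12)$. Since $|X\sigma_s-X/2^s|<2^{-7}$, there are integers $E_s$ with
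$$X/2^s=E_s+\eta_s+\delta_s,\qquad|\delta_s|<1/10.$$

We have $E_0=X$ and $E_S=0$. The integer
$$d_s=E_s-2E_{s+1}=2\eta_{s+1}-\eta_s+2\delta_{s+1}-\delta_s$$
lies in $\{-1,0,1\}$, and it is the integer nearest to $2\eta_{s+1}-\eta_s$. So it is definable from our count. The sum $\sum_{s<S}2^sd_s$ telescopes to $X$, and (F2) gives its bits. ∎

**Division.** Choose $j$ with $2^{j-1}\le b<2^j$, and $I$ with $a<2^{I-1}$. Let $y=2^j-b$, and set
$$X=\sum_{i<I}(2a+1)\,y^i\,2^{j(I-1-i)}.$$
Summing the geometric series, and using $0<y/2^j\le1/2$, gives
$$\frac X{2^{jI+1}}=\frac{a+\frac12}{b}\Big(1-(y/2^j)^I\Big)\in\Big[\frac ab,\frac{a+\frac12}b\Big).$$
Thus $\lfloor a/b\rfloor$ is $X$ with its last $jI+1$ bits removed. The residue of $a$ modulo $\pi$ is determined by the level-1 count $\sum_la_l(2^l\bmod\pi)$, and likewise for $y$. By (F1), these two counts determine the residue of each summand of $X$. Lemma 4 then defines the quotient from a level-2 count.

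**Iterated multiplication.** Let $r_j\in[1,\pi]$ be congruent to $a_j$ modulo $\pi$. It is a definable function of a level-1 count. Lemma 3 gives $\prod_ja_j\bmod\pi$ from level-2 counts, and Lemma 4 gives the bits of the product from a level-3 count.

By Lemma 1(1), every language that reduces to one $\mathrm{op}_k$ is in $\mathcal M_k$.

### 5.2 Simulating Counts with Arithmetic

We will make the desired counts appear as coefficients of a power series over a small field. Throughout, $q$ is a definable small odd prime, such as the least prime above a given definable bound. A polynomial over $\mathbb F_q$ is *definable* if its degree is small and its coefficients, taken in $[0,q)$, are a definable function of the exponents.

The first lemma shows that one integer operation both expands the series and reduces its coefficients modulo $q$.

**Lemma 5** (Reading coefficients). *Let $M$ be small and definable, and let $F=\sum_mc_mt^m\in\mathbb F_q[[t]]$ with $c_m\in[0,q)$.*

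1. *Suppose $F=A/(1-B)$ for definable polynomials with $B(0)=0$. Then $c_0,\dots,c_M$ are definable from the result of one division, and each $[c_m>q/2]$ is a bit of the result at a definable position.*
2. *Suppose $F$ is the product of a definable family of polynomially many polynomials. Then the same holds with one iterated multiplication.*

*Proof.* We lift $(1-t)F$ to a series $\tilde F=\sum_m\tilde c_mt^m$ with nonnegative integer coefficients. In case 1, take the coefficients of $(1-t)A$ and $B$ in $[0,q)$, giving $\tilde A$ and $\tilde B$, and set $\tilde F=\tilde A/(1-\tilde B)$. This is dominated coefficientwise by $q/(1-(q+1)t)$. In case 2, lift each of the $J$ factors, including $1-t$, in the same way. If their degrees are at most $\Delta$, then $\tilde c_m\le(q(\Delta+1))^J$.

In both cases, $\tilde c_m\le\Gamma^{m+1}$ for a definable power of two $\Gamma>q$ whose logarithm is small. Choose a small multiple $L$ of $q-1$ with $2^L\ge8\Gamma^{M+2}$, and let $\xi=\tilde F(2^{-L})/q$. For $m\le M$,
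$$2^{Lm}\xi=\frac{I_m+\tau_m}q,\qquad I_m=\sum_{i\le m}\tilde c_i2^{L(m-i)},\qquad0\le\tau_m\le\Gamma^{m+1}\sum_{i\ge1}\Big(\frac{\Gamma}{2^L}\Big)^i\le\frac14 .$$
Since $2^L\equiv1\pmod q$, we have $I_m\equiv\sum_{i\le m}\tilde c_i\equiv c_m$. So the fractional part of $2^{Lm}\xi$ is $(c_m+\tau_m)/q$.

As long as $0\le\tau_m<1/2$, the first bit of this fraction is $[c_m>q/2]$. Its first $\lceil\log4q\rceil$ bits, multiplied by $q$ and rounded to the nearest integer, give $c_m$. It remains to produce these bits.

In case 1, let $\Delta$ bound the degrees of $\tilde A$ and $\tilde B$. Divide
$$a=2^{L(\Delta+M+1)}\tilde A(2^{-L})\qquad\text{by}\qquad b=q\,2^{L\Delta}\big(1-\tilde B(2^{-L})\big).$$
Both are definable integers by (F2), $b$ is positive, and the quotient is $\lfloor2^{L(M+1)}\xi\rfloor$.

In case 2, multiply the integers $2^{L\Delta}\tilde F_j(2^{-L})$, one for each lifted factor $\tilde F_j$, together with $\lfloor2^\Lambda/q\rfloor+1$, where $\Lambda=L(M+2)$. The last factor is definable because, for $i<\Lambda$, bit $i$ of $\lfloor2^\Lambda/q\rfloor$ is the parity of $2^{\Lambda-i}\bmod q$. The product is $2^{L\Delta J+\Lambda}\xi'$ with $0\le\xi'-\xi\le2\Gamma\,2^{-\Lambda}$. Using $\xi'$ in place of $\xi$ raises each $\tau_m$ by at most $2q\Gamma\,2^{-2L}<1/4$. ∎

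Next we store a table of level-1 counts as the values of one polynomial. Ordinary interpolation does not work, because its coefficients would themselves be counts. We avoid adding anything by giving each summand its own monomial.

**Lemma 6** (Interpolation without sums). *For a level-1 count $C(y,z)$ with $1\le y,z<q$, possibly with further parameters, there is a definable $P\in\mathbb F_q[Y,Z]$ with $P(y,z)=C(y,z)$ in $\mathbb F_q$ for all such $y,z$.*

*Proof.* Write $C(y,z)=\sum_vg(y,z,v)$ with $g$ definable. Let $\langle y,z,v\rangle$ be a definable injective code by small nonnegative integers, and set
$$P(Y,Z)=\sum_{y,z,v}\ \sum_{i,j=0}^{q-2}g(y,z,v)\,y^{-i}z^{-j}\;Y^iZ^{\,j+(q-1)\langle y,z,v\rangle}.$$
No monomial occurs twice, so $P$ is definable by (F1). On $\mathbb F_q^*$ we have $Z^{q-1}=1$, $\sum_i(Y/y)^i=-[Y=y]$ and $\sum_j(Z/z)^j=-[Z=z]$. Hence $P$ takes the required values. ∎

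We will use two identities. First, for any $H=\sum H_{ij}Y^iZ^j$ over $\mathbb F_q$,
$$\sum_{z\in\mathbb F_q^*}H(y,z)=-\sum_i\ \sum_{(q-1)\mid j}y^iH_{ij}.\tag{1}$$
Second, let $h=\sum_{i<E}h_it^i$, and let $\omega(y,i)$ be definable weights for $1\le y\le U$. Then
$$\text{the coefficient of }t^{Ey}\text{ in }A_\omega h\text{ is }\sum_{i<E}\omega(y,i)h_i,\quad\text{where } A_\omega=\sum_{y=1}^U\sum_{i<E}\omega(y,i)\,t^{Ey-i}.\tag{2}$$
The exponents $Ey-i$ are distinct, so $A_\omega$ is definable.

**Lemma 7** (Two levels from a quotient). *Let $D(y)$, $1\le y\le U$, be a level-2 count. Let $q$ exceed a suitable polynomial in $n$, and let $\lambda\in\mathbb F_q$ be definable. There are definable polynomials $A,B$ with $B(0)=0$, and definable small indices $m(y)$, such that the coefficient of $t^{m(y)}$ in $A/(1-B)$ is $\lambda D(y)$.*

*Proof.* By Lemma 1(2), $D(y)=\theta-\#\{z\le V:C(y,z)\ne0\}$ with $C$ of level 1. Let $q$ exceed $U$, $V$ and every $|C(y,z)|$. Extend $C$ by zero to all $1\le y,z<q$.

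Take $P$ from Lemma 6, and let $H=P^{q-1}$. By Fermat's little theorem, $H(y,z)=[C(y,z)\ne0]$. So (1) gives
$$D(y)\equiv\theta+\sum_i\ \sum_{(q-1)\mid j}y^iH_{ij}\pmod q .$$
Choose a small definable $K>(q-1)\deg P$, and put $\hat P(t)=P(t,t^K)$ and $E=K^2$. Then $\hat P$ is definable. The polynomial $\hat P^{q-1}$ has degree less than $E$, and its coefficient at $t^{i+Kj}$ is $H_{ij}$. Apply (2) with
$$\omega(y,i+Kj)=\lambda y^i\,[(q-1)\mid j]\qquad(0\le i,j<K).$$
The coefficient of $t^{Ey}$ in $A_\omega\hat P^{q-1}$ is then $\lambda(D(y)-\theta)$.

We obtain this power from a geometric series, as in Beame et al. (1986). Let $G=E(U+1)$ and $B=t^G\hat P$, so that
$$\frac{A_\omega}{1-B}=\sum_{e\ge0}t^{Ge}A_\omega\hat P^{\,e}.$$
For $e\le q-1$, term $e$ involves only exponents in $[Ge,G(e+1))$. Later terms involve only exponents at least $Gq$. So the coefficient at $m(y)=G(q-1)+Ey$ is $\lambda(D(y)-\theta)$.

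Finally, let $A=A_\omega+\lambda\theta\sum_yt^{m(y)}$. Multiplying a new monomial by $B$ gives exponents at least $Gq$. The new monomials therefore add exactly $\lambda\theta$ at each $m(y)$. ∎

For three levels, we split a univariate polynomial into linear factors, a familiar device from depth-three arithmetic circuits (Shpilka and Wigderson, 2001).

**Lemma 8** (Three levels from a product). *Let $D(y)$, $1\le y\le U$, be a level-3 count. For a suitable $q$, there is a product of polynomially many definable polynomials in $\mathbb F_q[t]$ such that each $D(y)$ is definable from one coefficient, at a definable index.*

*Proof.* Applying Lemma 1(2) twice, we have
$$D(y)=\theta-\#\{z\le V:N(y,z)\ne\theta'\},\qquad N(y,z)=\#\{w\le W:C(y,z,w)\ne0\},$$
where $C$ has level 1 and $0\le\theta'\le W$. Let $q$ exceed $U,V,W$ and every $|C(y,z,w)|$. For the remaining pairs $1\le y,z<q$, set $C(y,z,w)=[w\le\theta']$, so that $N(y,z)=\theta'$.

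Let $P_w$ interpolate $C(\cdot,\cdot,w)$ as in Lemma 6, and consider
$$\Phi(Y,Z,T)=(1-T^{q-1})^{q-1-\theta'}\prod_{w=1}^W\ \prod_{r\in\mathbb F_q^*}\big(1-rT\,P_w(Y,Z)\big).$$
This is a product of polynomially many definable factors. Since $\prod_r(1-rTc)=1-(Tc)^{q-1}$, we have
$$\Phi(y,z,T)=(1-T^{q-1})^{q-1+\delta},\qquad\delta=N(y,z)-\theta'.$$

Let $H(Y,Z)$ be the coefficient of $T^{(q-1)^2}$ in $\Phi$. Then $H(y,z)=\binom{q-1+\delta}{q-1}$. This is $0$ for $\delta<0$, is $1$ for $\delta=0$, and is divisible by $q$ for $0<\delta<q$. So $H(y,z)=[N(y,z)=\theta']$, and (1) gives
$$\theta-D(y)\equiv(q-1)-\sum_{z\in\mathbb F_q^*}H(y,z)\equiv-1+\sum_i\ \sum_{(q-1)\mid j}y^iH_{ij}\pmod q .$$
The left side lies in $[0,q)$, so the last sum determines $D(y)$.

That sum is a linear combination of the coefficients of $\Phi$ with definable weights. Substitute $(Y,Z,T)=(t,t^K,t^{K^2})$ in every factor, for a small definable $K>\deg\Phi$. This keeps the coefficients of $\Phi$ apart. By (2), one more factor $A_\omega$ turns the linear combination for each $y$ into a single coefficient. ∎

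We can now finish the proof. A language in $\mathcal M_k$ is definable from a constant number of level-$k$ counts. Coding their names and parameters by one index $y$ merges them into a single count $D(y)$.

For $k=2$, use Lemma 7 with $\lambda=1$ and $q>2\max|D|$, and then Lemma 5(1). For $k=3$, use Lemma 8 and then Lemma 5(2).

Finally, a single 2-block has the form $D\ge0$. For $q>2(\max|D|+1)$, this holds exactly when $(-D-1)\bmod q$ exceeds $q/2$. By Lemmas 7 and 5(1), that condition is one bit of a quotient. ∎

## 6 Proof of Theorem 3

Two lemmas relate layers to quantifiers, and a third scales inclusions up to the counting hierarchy.

**Lemma 9** (Proof in Appendix A.2). *The language of a $d$-layer transformer is in $\mathcal M_d$. It is also defined by a single $(d+1)$-block.*

**Lemma 10** (Proof in Appendix A.3). *For each $d$, there is a causal $d$-layer transformer $\mathcal T_d$ such that every language defined by a single $d$-block has a definable many-one reduction to the language of $\mathcal T_d$.*

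**Lemma 11** (Proof in Appendix A.4). *If every language defined by a single $(k+1)$-block is in $\mathcal M_k$, then $\mathsf{CH}=\mathsf{PH}^{\mathsf C_k\mathsf P}$.*

Part 1 follows from Lemma 9 and Theorem 2.

For part 2, suppose $\mathcal T_{k+1}$ reduces to one $\mathrm{op}_k$. By Theorem 2, its language is in $\mathcal M_k$. This class is closed under definable many-one reductions, so Lemmas 10 and 11 give the collapse.

For part 3, suppose all transformers reduce to one $\mathrm{op}_k$. The same argument puts every $d$-block in $\mathcal M_k$, for every $d$. Lemma 1(3) then gives $\mathrm{FO(M)}=\mathcal M_k$. The converse follows from Theorem 2, since all transformers are in FO(M). ∎

## 7 Proof of Theorem 4

We use the function of Razborov and Wigderson (1993),
$$F(x)=\bigoplus_{i\le m}\ \bigwedge_{j\le k}\ \bigoplus_{l\le r}x_{ijl}.$$
Servedio and Tan (2018, Theorem 3) prove the following for suitable $m,r$ and $k=O(\log n)$. For large $n$, a constant-depth, polynomial-size AND/OR circuit with one threshold gate of arbitrary weights at the top agrees with $F$ on at most a $\frac12+\epsilon$ fraction of inputs, where $\epsilon=\exp(-\Omega(n^{0.499}))$.

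**$F$ is a bit of a quotient.** Let $T$ be the number of true conjunctions. Expanding each conjunction gives
$$2^kT=\sum_{i\le m}\ \sum_{S\subseteq\{1,\dots,k\}}(-1)^{C(i,S)},\qquad C(i,S)=\sum_{j\in S}\Big(1+\sum_{l\le r}x_{ijl}\Big).$$
Since $2^k$ is small, $2^kT$ is a level-2 count with parameters $m,k,r$. Apply Lemma 7 with $q>m$ and $\lambda=2^{-(k+1)}$. The resulting coefficient is $T/2<q/2$ when $T$ is even, and $(T+q)/2>q/2$ when $T$ is odd. By Lemma 5(1), $F(x)$ is one bit of a division with $\mathsf{AC}^0$ operands.

**$F$ is not a bit of a product.** Suppose $F(x)$ is bit $i$ of $ab$, where $a,b,i$ are computed from $x$ in $\mathsf{AC}^0$. By shifting $a$, we may assume that $i$ is small and independent of $x$. Let $P=\sum_{j+l\le i}a_jb_l2^{j+l}$, which is congruent to $ab$ modulo $2^{i+1}$. Then
$$F=\sum_{t=1}^{J}(-1)^{t-1}g_t,\qquad g_t=[P\ge t2^i],\qquad J=(i+1)^2 .$$
The correlation bound applies to each $g_t$, to its negation, and to the constants. For uniformly random $x$, it gives $|\mathbb E[g_t(2F-1)]|\le2\epsilon$ and $\Pr[F=1]\ge\frac12-\epsilon$. But then
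$$\tfrac12-\epsilon\le\Pr[F=1]=\mathbb E[F(2F-1)]\le2J\epsilon,$$
which fails for large $n$. A reduction from quotient bits to product bits would contradict these two facts. ∎

## 8 Conclusion

Multiplication, division and iterated multiplication are interchangeable when they can be nested. Used once, they correspond exactly to one, two and three adjacent majority quantifiers. For transformers, this means that the single-division claim holds as stated for one layer, and holds for two layers if the quotient may be read in first-order logic. It fails for three causal layers unless the counting hierarchy collapses.

Several questions remain. Our exact characterization allows first-order access to the whole quotient, and we have only upper and lower bounds for a single bit. Our hard transformers use causal attention, so part 2 of Theorem 3 leaves open the case of unmasked transformers with fixed weights. It would also be interesting to find a familiar arithmetic operation that captures four majority quantifiers.

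## A Omitted Proofs

### A.1 Counts and Blocks Are Equivalent (Lemma 1)

Suppress the parameter $u$ and write $D=\sum_{v<V_0}f(v,C(v))$. Let $R\geq1$ be a polynomial in $n$ that bounds $|f|$ and $|C|$.

**Part 1.** We use induction on $k$, treating FO formulas as 0-blocks. The formula $\mathsf Mv.\,C(v)\ge0$ holds exactly when $\sum_v(2[C(v)\ge0]-1)\ge0$. So every block has the required form.

Conversely, telescoping gives
$$f(v,C(v))=f(v,-R)+\sum_{-R<c\le R}\big(f(v,c)-f(v,c-1)\big)\,[C(v)\ge c].$$
Splitting the weights into units, we get $D=\sum_w\omega(w)[C'(w)\ge0]$, where $\omega(w)\in\{-1,0,1\}$ is definable and $C'$ has level $k-1$. Give each $w$ two votes:

- if $\omega(w)=1$, the votes are "$C'(w)\ge0$" and true;
- if $\omega(w)=-1$, they are "$-C'(w)-1\ge0$" and false;
- if $\omega(w)=0$, they are true and false.

Index $w$ casts $1+\omega(w)[C'(w)\ge0]$ true votes. So at least half of all votes are true exactly when $D\ge0$. Fill the range of a tuple with further true/false pairs, and one extra true vote if its size is odd. The vote is the sign condition of a level-$(k-1)$ count, hence a $(k-1)$-block by induction.

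The statement about $\mathcal M_k$ follows because $D$ is definable from the predicates $D-c\ge0$.

**Part 2.** Let $z$ range over the $V=2R(2R+1)V_0$ triples $(v,c,r)$ with $v<V_0$, $|c|\le R$ and $1\le r\le2R$. Define $C'(z)=C(v)-c$ if $r\le f(v,c)+R$, and $C'(z)=1$ otherwise. Then $C'$ has exactly $D+V_0R$ zeros. Take $\theta=V-V_0R$.

**Part 3.** By induction, the truth value of a formula of quantifier depth $k$ is a definable function of its free variables and a constant number of level-$k$ counts. Indeed, each outermost quantifier is decided by the number of values satisfying its body, and this number is a level-$k$ count. Such a truth value is itself a level-$(k+1)$ count with one summand. Both claims now follow from part 1. ∎

### A.2 Each Layer Costs One Level of Counting (Lemma 9)

Floats with $O(\log n)$ exponent bits can be exponentially large, so their sums are not counts. We handle this with the standard methods for simulating large weights (Goldmann et al., 1992; Hansen and Podolskii, 2010).

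Call a polynomially bounded function $F(u)$ *$k$-approximable* if, for every $c$, we have $|D(u)/Q-F(u)|\le n^{-c}$ for some level-$k$ count $D$ and some positive level-1 count $Q$ depending only on $n$. These functions are closed under products of two, and under polynomially long sums with small definable weights.

A hidden state $\mathbf h^\ell_j$ has $O(\log n)$ bits, so we regard it as a small integer. We show by induction on $\ell$ that $(j,y)\mapsto[\mathbf h_j^\ell=y]$ is $(\ell+1)$-approximable. For $\ell=0$, it is definable by (F3). The claim for $\ell$ has the following consequence.

$(*)$ For definable $g$ with small integer values, $\sum_jg(j,\mathbf h^\ell_j)$ is a definable function of two level-$(\ell+1)$ counts.

To see this, approximate $\sum_{j,y}g(j,y)[\mathbf h^\ell_j=y]$ within $1/3$ and round.

**Inductive step.** Fix a position $i$. Guess $\mathbf h_i^\ell$, the softmax normalizers, and the head outputs at $i$. There are polynomially many guesses, exactly one is correct, and it definably determines $\mathbf h_i^{\ell+1}$. A guess is correct when its value of $\mathbf h_i^\ell$ is right and a constant number of sums over positions round to the guessed floats.

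Each rounding condition compares a sum with the two endpoints of an interval. After scaling by a power of two, each comparison is $[S>0]$ or $1-[S>0]$ for a sum $S=\sum_{j\le J}Y_j$ of $J=n+1$ long integers. Every $Y_j$ is a small integer times a power of two. For $j\le n$ it is definable from $i,j,\mathbf h_j^\ell$ and the guess, and it is zero if $j$ is masked. The last term accounts for the endpoint. By the closure properties, it suffices to show that $[S>0]$ is $(\ell+2)$-approximable.

Let $S_e=\sum_j\lfloor Y_j/2^e\rfloor$, and let $B$ bound the bit lengths of the $Y_j$. Then $2S_{e+1}\le S_e\le2S_{e+1}+J$ and $S_B\le0$. So $S>0$ exactly when some $e<B$ has $S_e>0\ge S_{e+1}$, and this $e$ is unique. Hence
$$[S>0]=\sum_{e<B}\ \sum_{\alpha=1}^{J}\ \sum_{\beta=-J}^{0}[S_e=\alpha]\,[S_{e+1}=\beta].$$

A nonzero long integer has only polynomially many prime factors. So $[S_e=\alpha]$ is approximated, to any inverse polynomial accuracy, by the fraction of primes $r\le n^{c'}$ with $S_e\equiv\alpha\pmod r$, for a large enough constant $c'$. Each $\lfloor Y_j/2^e\rfloor\bmod r$ is definable from $Y_j$ by (F1). By $(*)$, the congruence is therefore a definable function of level-$(\ell+1)$ counts. The number of primes satisfying it is a level-$(\ell+2)$ count, and the total number of primes is a level-1 count. This completes the induction.

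**The output.** The output bit is a definable function of $\mathbf h_n^d$, so it is $(d+1)$-approximable. With accuracy $1/3$, acceptance is equivalent to $2D-Q\ge0$, which is a $(d+1)$-block.

For membership in $\mathcal M_d$, we instead make the guess for the last layer with $\exists$ and verify it exactly. Apply $(*)$ with $\ell=d-1$. It defines $\mathbf h_n^{d-1}$ from level-$d$ counts, and likewise the signed sum of the bits of the $Y_j$ in each column. By (F2), these column sums define each $S$. ∎

### A.3 Each Layer Evaluates One Quantifier (Lemma 10)

**The reduction.** View a $d$-block as a depth-$d$ tree of majority gates with definable leaves in $\{+1,-1\}$. If a fan-in is even, add a child whose leaves are all $+1$. This preserves the value and makes every fan-in odd. Thus the tree $\bar g$ obtained by negating all leaves below a node $g$ has the opposite value to $g$.

Encode a leaf by the token $+$ or $-$. For a node $g$ of height $\ell$ with children $g_1,\dots,g_r$, let
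$$\mathrm{enc}(g)=\mathrm{enc}(g_1)\cdots\mathrm{enc}(g_r)\ \#_\ell\ \mathrm{enc}(\bar g_1)\cdots\mathrm{enc}(\bar g_r).$$
Assign the height and value of $g$ to this marker $\#_\ell$. The values of the height-$(\ell-1)$ tokens in $\mathrm{enc}(g)$ sum to zero. So, at any marker $\#_\ell$, the sum of the values of *all* earlier tokens of height $\ell-1$ equals the sum over that node's children. This is an odd integer whose sign is the marker's value.

Cut the encoding of the root just after $\#_d$, and let its length be $m$. Prepend blanks to reach length $m^3$. The resulting string is definable, because the length of an encoding depends only on its height and on $|x|$. In the rest of the proof, $n=m^3$ is the transformer's context length, and we may assume that $m$ is large.

**The transformer.** Its state holds the following features:

- a one-hot encoding of the token;
- constants $\epsilon_\ell=2^{-2\ell\lceil\log n\rceil}$ for $1\le\ell\le d$, supplied by the positional embedding;
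- features $u_1,\dots,u_d$ and $z_1,\dots,z_d$, initially zero.

Put $\epsilon_0=1$ and $z_0=[\text{token is }+]-[\text{token is }-]$. Store each feature $y$ in four coordinates as $(y,y,-y,-y)/2$. The state then has mean zero, so layer norm multiplies all features by $\rho$, the inverse of their Euclidean norm.

Layer $\ell$ has one head with zero queries, which writes
$$u_\ell(i)=\frac1i\sum_{j\le i}\rho_j\,z_{\ell-1}(j).$$
Let $G=[\text{token is not }\#_\ell]$, a linear function of the one-hot features. The feedforward sublayer writes
$$z_\ell=\rho\,\big(\mathrm{ReLU}(u_\ell+\epsilon_\ell-G)-\mathrm{ReLU}(u_\ell-\epsilon_\ell-G)-\mathrm{ReLU}(\epsilon_\ell-G)\big).$$
The output is the sign of $z_d$ at the last position. None of the weights depend on $n$.

**Correctness.** First assume exact arithmetic. We show by induction that $z_\ell$ is $\epsilon_\ell(1+O(m^{-4}))$ times the token's value at tokens of height $\ell$, and zero elsewhere. This holds for $\ell=0$.

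Only the last $m$ positions contribute to attention, so every $u$ feature written so far is $O(m^{-2})$. So are all other features outside the one-hot part. Hence every normalizing factor is $\rho=1-O(m^{-4})$. At a marker $\#_\ell$ in position $i$, it follows that
$$u_\ell(i)=\frac{\epsilon_{\ell-1}}i\big(s+O(m^{-3})\big),$$
where $s$ is the odd sum of the children's values. Thus $u_\ell$ has the sign of $s$, and $|u_\ell|\ge\epsilon_{\ell-1}/(2n)\ge\epsilon_\ell$. Since $G=0$ there, $z_\ell=\rho\,\epsilon_\ell\,\mathrm{sgn}(s)$. At all other tokens, $G=1$ and the three ReLUs vanish. This completes the induction.

The output is therefore correct with margin at least $\epsilon_d/2=n^{-O(d)}$. All features are bounded, and all norms are bounded away from zero. So each layer is $O(1)$-Lipschitz in the maximum norm near this computation. With $p$ mantissa bits and $p$ exponent bits, rounding changes the output by $O(n2^{-p})$. A sufficiently large $p=O(\log n)$ preserves its sign. ∎

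### A.4 Scaling Up to the Counting Hierarchy (Lemma 11)

Let $A\in\mathsf C_{k+1}\mathsf P$. By Wagner (1986) and Torán (1991), membership of $y$ in $A$ is expressed by $k+1$ majority quantifiers, each over strings of one polynomial length, applied to a polynomial-time predicate $R(y,v_1,\dots,v_{k+1})$.

Let $x$ be the truth table of $R(y,\cdot)$. Evaluating the nested majority of such a table is a predicate $D\ge0$ of level $k+1$. By assumption, it has an $\mathcal M_k$ sentence.

Positions in $x$ have polynomially many bits in $|y|$, and each symbol of $x$ is computable in polynomial time. So, as predicates of $y$ and the free variables, the FO subformulas of the sentence are in $\mathsf{PH}$. Each majority quantifier adds one level of $\mathsf{PP}$. Toda (1991) proved that $\mathsf{PP}^{\mathsf{PH}}\subseteq\mathsf P^{\mathsf{PP}}$, and the proof relativizes. Hence each $k$-block is in $\mathsf P^{\mathsf C_k\mathsf P}$, and $A$ lies in $\mathcal K=\mathsf{PH}^{\mathsf C_k\mathsf P}$.

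Applying Toda's theorem relative to $\mathsf C_k\mathsf P$ now gives
$$\mathsf{PP}^{\mathcal K}\subseteq\mathsf P^{\mathsf C_{k+1}\mathsf P}\subseteq\mathsf P^{\mathcal K}=\mathcal K.$$
By induction, every level of the counting hierarchy is contained in $\mathcal K$. ∎
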